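# Hierarchical Ring Networks: A Width Criterion for Size-Independent Consensus Under Periodic Linear Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical SISO linear agents on strongly connected ring digraphs obtained by repeating an arbitrary macro-vertex. The controllers are linear, time-invariant, driven by relative measurements only, and repeated periodically along the ring. We prove that some protocol of this kind gives consensus for every number of repetitions of its period if and only if the agent has no poles in the open right half-plane and no imaginary pole whose multiplicity exceeds the *width* of the digraph. The width is an integer computed from two assignment problems. If the condition holds, any detectable output suffices for feedback, and transients can be kept polynomial in the network size. If it fails, a long stretch running a periodic protocol inside a linear network with bounded gains either prevents consensus or amplifies initial errors exponentially.

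## I. Introduction

A consensus protocol that works in a small group may become unstable when agents are added. For networks built by repeating one component, it is therefore natural to ask which agents admit a protocol that never has to be retuned, and how the answer depends on the component.

Parsegov, Chebotarev, Shcherbakov, and Ibáñez [1] studied the analysis side of this question for hierarchical versions of cyclic pursuit (see also [2]). They showed that the Laplacian spectra of their ring digraphs lie on algebraic curves that do not depend on the number of macro-vertices. This gives a test of a *given* protocol for all sizes at once. They also found that double integrators with relative position and velocity feedback fail the test on several such rings. Whether another protocol or another macro-vertex would succeed is a synthesis problem, and it is the subject of this paper.

Negative results are known for particular architectures. With two integrators in the loop, predecessor following amplifies disturbances [3], and the corresponding ring eventually becomes unstable; see [4], [5]. Symmetric bidirectional strings lose stability when the loop has more than two integrators [6]. Tegling, Bamieh, and Sandberg [5] proved that the standard static protocol with nonnegative weights fails for three or more integrators whenever the algebraic connectivity tends to zero.

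On the positive side, network-independent designs are known for neutrally stable agents; see, e.g., [7]. The serial consensus of Hansson and Tegling [8] handles $n$ integrators by using measurements from $n$-hop neighborhoods, that is, by enlarging the digraph. Multiple imaginary poles can also be handled if the controllers exchange their internal states [9].

Here the digraph is prescribed and nothing is exchanged. The controllers may have any order and gains of either sign, and they may differ from node to node within a spatial period. For this class we obtain a necessary and sufficient condition that covers every SISO agent and every macro-vertex generating strongly connected rings. The topology enters only through its width $w$, and $n$ integrators can be synchronized independently of the size exactly when $n\le w$. The hierarchical rings of [1] have width one, so no periodic linear protocol removes the instability observed there. In contrast, agents that observe only their first and $R$th predecessors can synchronize $R$ integrators. For $R>2$ this requires a hierarchical protocol, since identical controllers cannot do it.

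The sufficiency proof draws on three known ideas: pole assignment by periodic output feedback [10], used here in space rather than time; the row-by-row use of principal minors [11]; and low-gain design [12]. The versions we need are proved below.

Section II states the problem. Section III bounds the multiplicity of a point on a stable spectral curve and shows that the bound is attained. Section IV contains the consensus criterion, its extension to networks with boundaries, and examples.

We write $j=\sqrt{-1}$, and $\mathbf 1$ is the all-ones vector. The letters $c,C$ denote positive constants that may change from line to line.

## II. Preliminaries and Problem Statement

**Definition 1.** A *cell* $\Gamma=(\mathcal V,\mathcal E)$ consists of a finite node set $\mathcal V$ and a finite set $\mathcal E$ of arcs $(v,v',k)\in\mathcal V\times\mathcal V\times\mathbb Z$, none of the form $(v,v,0)$. The integer $k$ is the *shift* of the arc. The digraph $\mathcal G_\infty$ has node set $\mathcal V\times\mathbb Z$ and arcs $(v,i)\to(v',i+k)$. The sets $\mathcal V\times\{i\}$ are its *macro-vertices*. Reducing $i$ modulo $m$ gives the *ring digraph* $\mathcal G_m$.

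An arc $\alpha\to\beta$ means that agent $\alpha$ observes agent $\beta$. **We assume throughout that all $\mathcal G_m$ are strongly connected.** Equivalently, $\Gamma$ is strongly connected and the total shifts of its cycles have greatest common divisor 1.

**Definition 2.** Let $w_+$ and $-w_-$ be the largest and the smallest total shift of a family of node-disjoint cycles of $\Gamma$, the empty family included. The *width* is $w=w_++w_-$.

Thus $w\ge1$. Adding loops $(v,v,0)$ at the uncovered nodes turns such a family into a cycle cover, so $w_+$ and $w_-$ are found by solving assignment problems.

Merging $p$ consecutive macro-vertices into one gives a cell $\Gamma^{(p)}$ whose ring digraphs are the $\mathcal G_{pm}$.

**Lemma 1.** *The cells $\Gamma^{(p)}$ and $\Gamma$ have the same $w_+$ and $w_-$.*

*Proof.* A cycle cover of $\Gamma$ lifts to a cover of $\Gamma^{(p)}$ with the same total shift. Conversely, a cover of $\Gamma^{(p)}$ with total shift $k$ projects to a multiset of arcs and loops of $\Gamma$ with total shift $pk$, in which all in- and outdegrees equal $p$. By König's theorem this multiset splits into $p$ cycle covers. Hence $-w_-\le k\le w_+$. ∎

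As in [1], let $s=d/dt$, let $\mathbf a$ be a real monic polynomial of degree $d$, and let $\mathbf b\neq0$ be a real polynomial of smaller degree. The agents obey
$$\mathbf a(s)x_\alpha=u_\alpha \tag{1}$$
and have outputs $\mathbf b(s)x_\alpha$. We assume detectability: $\mathbf a$ and $\mathbf b$ have no common root with $\operatorname{Re}s\ge0$.

**Definition 3.** A *protocol* is a system of equations
$$\mathbf c_\alpha(s)u_\alpha=\sum_{\alpha\to\beta}\mathbf k_{\alpha\beta}(s)(x_\beta-x_\alpha) \tag{2}$$
on $\mathcal G_\infty$, where the polynomials are real, $\mathbf c_\alpha$ is monic, and $\deg\mathbf k_{\alpha\beta}<\deg\mathbf c_\alpha+d$. It is *$p$-periodic* if it is invariant under translation by $p$ macro-vertices. It is an *output protocol* if $\mathbf k_{\alpha\beta}=\tilde{\mathbf k}_{\alpha\beta}\mathbf b$ with $\deg\tilde{\mathbf k}_{\alpha\beta}\le\deg\mathbf c_\alpha$.

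General protocols include dynamic feedback of all relative states. Output protocols are proper controllers driven by relative outputs. A $p$-periodic protocol acts on $\mathcal G_m$ whenever $p\mid m$, by restriction to $m$-periodic configurations.

Eliminating $u$ gives the closed loop $Q(s)x=0$, where
$$(Q(s)x)_\alpha=\mathbf c_\alpha(s)\mathbf a(s)x_\alpha-\sum_{\alpha\to\beta}\mathbf k_{\alpha\beta}(s)(x_\beta-x_\alpha). \tag{3}$$
We realize the equation of each node in observer canonical form and write the closed loop on $\mathcal G_m$ as $\dot\xi=\mathcal B_m\xi$. Its characteristic polynomial is the determinant of (3) on $\mathcal G_m$, so all controller modes are counted.

**Definition 4.** The network *reaches consensus* if, for every initial state, all differences $x_\alpha-x_\beta$ tend to zero together with their derivatives.

**Definition 5.** A matrix $A$ indexed by the nodes of $\mathcal G_\infty$ is *admissible* if its off-diagonal entries vanish outside the arcs. If $A$ is $p$-periodic, its *symbol* $\hat A(z)$ is the matrix of order $p|\mathcal V|$ by which $A$ acts on the sequences satisfying $y_{(v,i+p)}=zy_{(v,i)}$. We put $\Delta_A(z)=z^{w_-}\det\hat A(z)$.

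The terms of $\det\hat A(z)$ correspond to cycle covers. By Lemma 1,
$$\Delta_A\text{ is a polynomial of degree at most }w. \tag{4}$$
The matrix $A$ is invertible on $\ell^2$ if and only if $\Delta_A$ has no roots on the unit circle. If the period is multiplied by $q$, then $\det\hat A(z)$ is replaced by $\prod_{\zeta^q=z}\det\hat A(\zeta)$.

Our goals are:

- to find all agents and cells for which one periodic protocol gives consensus on arbitrarily long rings;
- to determine whether a leader or another boundary helps in the remaining cases.

## III. Spectral Curves of Ring Digraphs

For a periodic protocol put $F(s,z)=\det\hat Q(s,z)$, which is monic in $s$. The closed-loop poles on $\mathcal G_m$ are the roots of $F(\cdot,z)$ with $z^{m/p}=1$. Thus the algebraic curve $F=0$ plays the role of the curves in [1].

### A. A Bound on the Multiplicity

**Theorem 1.** *For every periodic protocol, at least one of the following holds:*

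- **(A)** *$F(j\omega,z)\equiv0$ for some real $\omega$;*
- **(B)** *$F(s_0,z_0)=0$ for some $s_0,z_0$ with $\operatorname{Re}s_0>0$, $|z_0|=1$, $z_0\ne1$;*
- **(W)** *$\mathbf a$ has no roots with positive real part, and each of its imaginary roots has multiplicity at most $w$.*

*Proof.* Suppose that (A) and (B) fail. By continuity of roots, $F(\cdot,z)$ has no roots with positive real part for any $|z|=1$, including $z=1$. Every row sum of $\hat Q(s,1)$ is divisible by $\mathbf a$, so $\mathbf a$ divides $F(\cdot,1)$. It remains to show that an imaginary root $j\omega$ of $F(\cdot,1)$ has multiplicity $\nu\le w$.

For small real $\vartheta$, let $j\omega+\sigma_1,\dots,j\omega+\sigma_\nu$ be the roots of $F(\cdot,e^{j\vartheta})$ near $j\omega$. The sums $\sum\sigma_k$ and $\sum\sigma_k^2$ are analytic in $\vartheta$ and vanish at $0$. The real part of the first sum is nonpositive for both signs of $\vartheta$, so it is $O(\vartheta^2)$. Since all its terms are nonpositive,
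$$\operatorname{Re}\sigma_k=O(\vartheta^2). \tag{5}$$
Next,
$$\operatorname{Re}\sum\sigma_k^2=\sum(\operatorname{Re}\sigma_k)^2-\sum(\operatorname{Im}\sigma_k)^2\le C\vartheta^4 .$$
The left-hand side therefore has no linear term, which gives $\sum(\operatorname{Im}\sigma_k)^2=O(\vartheta^2)$. Hence $\sigma_k=O(\vartheta)$ for all $k$, and $F(j\omega,e^{j\vartheta})=O(\vartheta^\nu)$. So $z=1$ is a root of multiplicity at least $\nu$ of the nonzero polynomial $z^{w_-}F(j\omega,z)$. By (4), $\nu\le w$. ∎

The rest of this section shows that the bound is attained on every cell. The difficulty is that the cycles realizing $w_+$ and $w_-$ may share nodes and arcs, so they cannot be tuned separately.

### B. Generic Weights

Call a real $p$-periodic admissible matrix *generic* if its diagonal and arc entries within one period are algebraically independent over $\mathbb Q$. We state the next two lemmas for $p=1$. They apply to every $p$ on passing to $\Gamma^{(p)}$.

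**Lemma 2.** *Let $A$ be generic. Then $\deg\Delta_A=w$, $\Delta_A(0)\ne0$, and $\Delta_A$ is not a polynomial in $z^h$ for any $h\ge2$. No entry of $\operatorname{adj}\hat A(z)$ vanishes at a root of $\Delta_A$.*

*Proof.* Treat the entries as indeterminates. Distinct cycle covers give distinct monomials, so $\det\hat A$ contains $z^k$ whenever some cover has total shift $k$. This applies to $k=0$, $w_+$, $-w_-$, and the shift of each cycle, and proves the first sentence.

We use the classical argument for generic determinants (cf. [13]) to show that $\det\hat A$ is irreducible, up to powers of $z$. It is homogeneous of degree one in the variables of each row and of each column. In a factorization, each row and each column therefore belongs to exactly one factor. Every variable occurs, since every arc lies on a cycle, so its row and column belong to the same factor. The diagonal variables and the connectivity of $\Gamma$ now force all variables into one factor. The other factor divides the coefficient $1$ of the diagonal monomial.

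Each cofactor is nonzero by strong connectivity and has smaller degree in the variables than $\det\hat A$. By Gauss's lemma, the two have no common nonzero root in $z$. ∎

**Lemma 3.** *Let $A$ be generic. Suppose that $\Delta_A$ has $w$ distinct positive roots, of which $w_-$ are less than $1$ and $w_+$ are greater than $1$. Then, for some $q$, a continuous path of real invertible $q$-periodic admissible matrices joins $A$ to a diagonal matrix.*

*Proof.* We first describe *row moves* for a finite invertible real matrix. Add a small multiple of $I$ to make all principal minors nonzero. Then move the rows, one at a time and along straight segments, to plus or minus the corresponding rows of $I$. On each segment the determinant is affine, and its end values are principal minors up to sign. The signs can thus be chosen so that it never vanishes. No new off-diagonal entries appear.

*Step 1: half-lines.* Let $R$ bound the absolute values of the shifts, and let $\Sigma=\mathcal V\times\{1,\dots,R\}$. Deleting $\Sigma$ leaves two half-lines with no arcs between them. The restrictions of $A$ to these half-lines are block Toeplitz operators. By the Gohberg–Krein theorem [14, Ch. 6], such an operator is Fredholm of index zero if its continuous symbol has a determinant that does not vanish on the unit circle and has winding number zero. Both conditions hold here.

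We make the two restrictions invertible by changing finitely many diagonal entries by small amounts. The amounts are chosen algebraically independent over the entries of $A$, so all finite principal minors remain nonzero.

Suppose that a current restriction has a null vector $y\ne0$. It then also has a left null vector $y^*\ne0$, and neither vector has finite support. Far from $\Sigma$ we have $Ay=0$. Applying the adjugate shows that there
$$y_{(\cdot,i)}=\sum_k r_kz_k^i,\qquad r_k\in\ker\hat A(z_k),$$
where the $z_k$ are the roots of $\Delta_A$. By Lemma 2, a nonzero $r_k$ has no zero components. As the $z_k$ are distinct and positive, all sufficiently distant components of $y$ are nonzero. The same holds for $y^*$.

Choose $\alpha$ with $y_\alpha y^*_\alpha\ne0$ and change the entry $(\alpha,\alpha)$. Multiplication by $y^*$ shows that every new null vector vanishes at $\alpha$, and hence is an old null vector. The kernel has become strictly smaller. After finitely many changes both restrictions are invertible. If the changes are small enough, the segment from $A$ to the resulting matrix consists of invertible operators.

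*Step 2: cutting the line.* Now vary only the rows in $\Sigma$. Invertibility is equivalent to that of the finite Schur complement on $\Sigma$. Each row of this complement depends linearly on the corresponding row of the operator, and rows of $I$ go to rows of $I$. Row moves therefore give a path $A^\tau$, $0\le\tau\le1$, of invertible admissible matrices, where $A^0=A$ and the rows of $A^1$ in $\Sigma$ are signed rows of $I$. All differences $Z^\tau=A^\tau-A$ are supported on $\Phi\times\Phi$ for one finite set $\Phi$.

*Step 3: periodization.* Add to $A$ all translates of $Z^\tau$ by multiples of $q$. The finite matrices $I+Z^\tau(A^{-1})_{\Phi\Phi}$ are invertible, with inverses bounded uniformly in $\tau$. The entries of $A^{-1}$ decay exponentially away from the diagonal. Hence the part of $A^{-1}$ that couples different translates of $\Phi$ tends to zero in norm as $q\to\infty$. For large $q$, the periodized path thus consists of invertible operators.

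Its endpoint is block triangular. The diagonal blocks are the signs on the translates of $\Sigma$ and copies of one finite invertible matrix on the nodes between them. Scale the off-diagonal blocks to zero and apply row moves to that finite matrix. ∎

### C. Products of Companion Matrices

Let $f=\sum f_kz^k$ and $g=\sum g_kz^k$ be coprime real polynomials of degree at most $w$ such that
$$f_0f_w\ne0,\qquad f_0g_w\ne f_wg_0,\qquad f\notin\mathbb R[z^h]\ \text{ for all }h\ge2. \tag{6}$$
With $(S\eta)_i=\eta_{i+1}$, consider the scalar recurrence
$$(f(S)\eta)_i+\delta_i(g(S)\eta)_i=0. \tag{7}$$
Call $\delta\in\mathbb R$ a *letter* if $(f_0+\delta g_0)(f_w+\delta g_w)\ne0$. For a letter $\delta_i$, the recurrence advances the state $(\eta_i,\dots,\eta_{i+w-1})^\top$ by an invertible companion matrix $J(\delta_i)$. A *word* $(\delta_0,\dots,\delta_{p-1})$ has the product $M=J(\delta_{p-1})\cdots J(\delta_0)$. It is *regular* if the derivative of $M$ with respect to the letters has rank $w^2$. A word containing a regular subword is regular.

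We will use the following observation twice.

**(∗)** *Every finite string $\eta$ outside finitely many hyperplanes satisfies (7) for suitable letters.*

Indeed, (7) can be solved for a letter $\delta_i$ unless $(h(S)\eta)_i=0$ for one of the nonzero polynomials $h=g$, $f_0g-g_0f$, $f_wg-g_wf$.

**Lemma 4.** *Every invertible real $w\times w$ matrix is the product of a regular word.*

*Proof.* Put $J=J(0)$. Only the last row of $J(\delta)-J$ is nonzero, and it is proportional to the coefficient vector of $g_wf-f_wg$. Hence
$$J(\delta)=J(I+\tau E),\qquad E=\varphi\psi^\top,$$
where $J\varphi$ is the last unit vector, $\psi$ is a multiple of that coefficient vector, and $\tau$ is a nonconstant Möbius function of $\delta$. By (6), $\det J(\delta)$ is nonconstant, so we may normalize $\psi^\top\varphi=1$. The pair $(J,\varphi)$ is controllable. The eigenvectors of $J$ are $(1,z,\dots,z^{w-1})^\top$ with $f(z)=0$, so $(\psi^\top,J)$ is observable by coprimeness.

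*Step 1: the span $\mathcal W$ of the matrices $M^{-1}EM$, over all words, contains every matrix.* The map $X\mapsto J(\delta)^{-1}XJ(\delta)$ takes $\mathcal W$ into, and hence onto, itself. Thus $\mathcal W$ contains $E_i=J^{-i}EJ^i$ for all $i\in\mathbb Z$, and it is invariant under conjugation by $I+\tau E_i$ for all but finitely many $\tau$.

For $X\in\mathcal W$, this conjugate is a Laurent polynomial in $1+\tau$, one of whose coefficients is $E_iX(I-E_i)$. That coefficient lies in $\mathcal W$. Since $E_iXE_i$ is a multiple of $E_i$, we get $E_i\mathcal W\subset\mathcal W$.

Put $\mu_k=\psi^\top J^k\varphi$. Repeated multiplication shows that $J^{-i}\varphi\psi^\top J^{l}\in\mathcal W$ whenever $i-l$ belongs to the additive semigroup generated by $\{k:\mu_k\ne0\}$. The sequence $\mu$ satisfies $f(S)\mu=0$ and $\mu_0=1$, so it has nonzero terms with both positive and negative indices. The semigroup is therefore $h\mathbb Z$ for some $h\ge1$.

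The rational function $\sum_{k\ge0}\mu_kz^{-k-1}$ has reduced denominator $f$. It is multiplied by a constant when $z$ is multiplied by an $h$th root of unity. As $f_0\ne0$, this forces $f\in\mathbb R[z^h]$, so $h=1$. Controllability and observability finish the step.

*Step 2: regular words exist.* The matrix $M^{-1}\partial M/\partial\delta_i$ is a nonzero multiple of $M_i^{-1}EM_i$, where $M_i$ is the product of the preceding letters. Take a word for which the span of these matrices has maximal dimension. Appending letters cannot enlarge the span, so it contains $M^{-1}\mathcal WM$. This word is regular. Consequently, the products of regular words form a nonempty open semigroup $\mathcal O$.

*Step 3: returning to $\varphi$.* As $N',N''$ range over $\mathcal O$, the vectors $N'J\varphi$ and $(N'')^{-1}\varphi$ range over open sets. By (∗), we can choose them so that their concatenation satisfies (7). A word of length $w$ then takes the first vector to the second. Hence
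$$\mathcal K=\{NJ:\ N\in\mathcal O,\ NJ\varphi=\varphi\}$$
is a nonempty open subset of the stabilizer of $\varphi$. For $B\in\mathcal K$, we have $B(I+\tau E)\in\mathcal O$ for all but finitely many $\tau$.

*Step 4: one free row.* The rows $\psi^\top B$, $B\in\mathcal K$, fill an open subset of the affine hyperplane $\rho^\top\varphi=1$, so they span all rows. Choose $B_1,\dots,B_w\in\mathcal K$ successively so that the rows $\rho_k^\top=\psi^\top B_{k-1}\cdots B_1$, $1\le k\le w$, form a basis. With $B_*=B_w\cdots B_1$,
$$B_w(I+\tau_wE)\cdots B_1(I+\tau_1E)=B_*\Big(I+\varphi\sum_k\tau_k\prod_{l>k}(1+\tau_l)\,\rho_k^\top\Big).$$
The coefficients depend triangularly on the $\tau_k$. Thus $B_*(I+\varphi\rho^\top)\in\mathcal O$ for a dense set of $\rho\in\mathbb R^w$.

*Step 5: all rows.* Multiply $w$ such matrices, inserting fixed elements of $\mathcal O$ between them. The product has the form
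$$M_*(I+\varphi_w\tilde\rho_w^\top)\cdots(I+\varphi_1\tilde\rho_1^\top),$$
where $M_*$ and the $\varphi_k$ are fixed and the $\tilde\rho_k$ range independently over dense sets. Since $\mathcal O$ is open, the inserted elements can be chosen so that the $\varphi_k$ form a basis. In this basis, the $k$th factor differs from $I$ only in row $k$.

Every matrix $U$ with nonzero leading principal minors is a product of factors of this shape. They are $U_kU_{k-1}^{-1}$, where $U_k$ has its first $k$ rows from $U$ and the others from $I$. Hence $\mathcal O$ is dense. For any invertible $U$, the dense open sets $\mathcal O$ and $U\mathcal O^{-1}$ intersect, so $U\in\mathcal O\mathcal O\subset\mathcal O$. ∎

### D. Attaining the Bound

Fix $n$ with $1\le n\le w$. Put $e_k=k$ for $k\le w_-$ and $e_k=-k$ for $k>w_-$, and let
$$z_k(\lambda)=\lambda^{e_k}\quad(1\le k\le n),\qquad z_k(\lambda)=2^{-e_k}\quad(n<k\le w).$$
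For $\lambda<1$ close to $1$, these numbers are distributed as required in Lemma 3.

**Lemma 5.** *For some $p$ there are a $p$-periodic admissible matrix $A(\lambda)$ and a $p$-periodic vector $y(\lambda)$, both real-analytic near $\lambda=1$, such that $y(1)$ has no zero components and*
$$A(\lambda)y(\lambda)=O((1-\lambda)^n),\qquad \Delta_{A(\lambda)}(z)=\gamma(\lambda)\prod_{k=1}^w(z-z_k(\lambda)),\quad\gamma(1)\ne0. \tag{8}$$

*Proof.* Take a generic 1-periodic matrix $A^\circ$ and put $f=\Delta_{A^\circ}$. Multiplying every entry of shift $k$ by $r^k$ multiplies $f_0/f_w$ by $r^{-w}$. So this ratio has a nonzero derivative with respect to some entry $(v_0,v_1,k_0)$, possibly a diagonal one. The derivative of $f$ with respect to that entry is
$$g(z)=z^{w_-+k_0}\big(\operatorname{adj}\hat A^\circ(z)\big)_{v_1v_0}.$$
By Lemma 2, $f$ and $g$ are coprime and satisfy (6).

Let $A^\delta$ be obtained by adding $\delta_i$ to this entry in row $(v_0,i)$, for each $i$. Let $Y$ be column $v_0$ of $S^{w_-}\operatorname{adj}\hat A^\circ(S)$. It maps scalar sequences to vectors on $\mathcal G_\infty$, and
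$$(A^\delta Y\eta)_{(v_0,i)}=(f(S)\eta)_i+\delta_i(g(S)\eta)_i, \tag{9}$$
while all other components of $A^\delta Y\eta$ vanish. The map $Y$ is injective, since $Y\eta=0$ implies $f(S)\eta=g(S)\eta=0$. Each component of $Y\eta$ is a nonzero linear form in $L$ consecutive terms of $\eta$, where $L\ge w$ depends only on $A^\circ$.

Let $U(\lambda)$ be the companion matrix of $\prod_k(z-z_k(\lambda))$. Then $U(\lambda)\mathbf1-\mathbf1=O((1-\lambda)^n)$. By Lemma 4, there is a word with product $U(1)$ that consists of more than $L$ regular pieces: one with product $U(1)$ and the rest with product $I$. Let $p$ be its length and repeat it periodically. The solution $\eta$ of (7) with initial state $\mathbf1$ is $p$-periodic.

We next remove the zero components of $Y\eta$. A given component is a rational function of the state at some index $i$ and of the next $L$ letters. By (∗), this function is not identically zero, so an arbitrarily small change of its arguments makes it nonzero. One regular piece contains none of these letters, modulo $p$. Retune that piece so that the product over the period starting at $i$ becomes its former value conjugated by a matrix close to $I$ that takes the old state to the new one. The new solution is again periodic.

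Treating the finitely many components in turn, we obtain a regular word with product $XU(1)X^{-1}$, for some $X$, such that the solution with initial state $X\mathbf1$ gives a vector $Y\eta$ without zeros.

By the implicit function theorem, this word extends to an analytic family $\delta(\lambda)$ with product $XU(\lambda)X^{-1}$. Put $A(\lambda)=A^{\delta(\lambda)}$. Generate $\eta_0,\dots,\eta_{p-1}$ by (7) from the state $X\mathbf1$, and extend them periodically. The resulting sequence $\eta(\lambda)$ satisfies (7) up to $O((1-\lambda)^n)$. By (9), $y(\lambda)=Y\eta(\lambda)$ has the required properties.

Each eigenvector of $XU(\lambda)X^{-1}$ gives, through $Y$, a null vector of the symbol of $A(\lambda)$ at the corresponding $z_k(\lambda)$. These $w$ numbers are distinct for $\lambda\ne1$ near $1$, so (4) yields the factorization in (8).

It remains to check that $\gamma(1)\ne0$. Choose $z\ne0$ that is neither an eigenvalue of $U(1)$ nor the $p$th power of a root of $f$. On sequences with multiplier $z$ over the period, both $A^\circ$ and $f(S)$ are invertible. If $A(1)y=0$ for such a sequence, then $A^\circ y$ is supported on the nodes $(v_0,i)$, so $y=Y\eta$ for some $\eta$ with multiplier $z$. By (9), $\eta$ solves (7), and hence is zero. Thus $\Delta_{A(1)}(z)\ne0$. ∎

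Let $\mathcal D=\{\lambda\in\mathbb C:|\lambda-\tfrac14|\le\tfrac34\}$. On this disk $1-|\lambda|^2\ge|1-\lambda|^2/3$, and so
$$1-|\lambda|\ge|1-\lambda|^2/6. \tag{10}$$

**Theorem 2.** *For each $n\in\{1,\dots,w\}$ there is a periodic admissible matrix $P(\lambda)$ whose entries are real polynomials in $\lambda$, with the following properties.*

1. *$P(0)=I$ and $P(\lambda)\mathbf1=O((1-\lambda)^n)$.*
2. *For complex $\lambda$ near $1$, uniformly in $|z|=1$,*
$$\Delta_{P(\lambda)}(z)=\gamma(\lambda,z)\prod_{k=1}^n(z-\lambda^{d_k})+O(|1-\lambda|^{2w+1}), \tag{11}$$
*where the $d_k$ are nonzero integers and $c\le|\gamma|\le C$.*
3. *$|\Delta_{P(\lambda)}(z)|\ge c|1-\lambda|^{2w}$ for $|z|=1$ and all $\lambda\in\mathcal D$ in a neighborhood of $[0,1]$.*

*These properties also hold for every multiple of the period, with other constants and exponents.*

*Proof.* Take $\lambda_0<1$ close to $1$. The matrix $A(\lambda_0)$ of Lemma 5 is invertible, and every sufficiently close generic matrix satisfies the hypotheses of Lemma 3. Hence $A(\lambda)$, $\lambda_0\le\lambda\le1$, extends to a continuous path on $[0,1]$ of $pq$-periodic admissible matrices, invertible for $\lambda<1$, with $A(0)$ diagonal.

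Let $D(\lambda)$ be a continuous path of invertible periodic diagonal matrices that equals $\operatorname{diag}y(\lambda)$ near $1$. Put
$$\tilde A(\lambda)=(A(0)D(0))^{-1}A(\lambda)D(\lambda).$$
This family has properties 1 and 2, with $d_k=qe_k$ and no remainder in (11). By compactness, $|\Delta_{\tilde A(\lambda)}(z)|\ge c(1-\lambda)^n$ for $\lambda\in[0,1]$ and $|z|=1$.

Write $\tilde A$ as its Taylor polynomial of degree $2w$ at $1$, plus $(1-\lambda)^{2w+1}$ times a continuous admissible matrix. Approximate the diagonal and arc entries of the latter uniformly by polynomials with the same values at $0$. For a close enough approximation, the resulting $P$ has properties 1 and 2 and is invertible on $[0,1)$. These facts persist when the period is multiplied. Property 3 follows near $1$ from (10) and (11), and elsewhere by compactness. ∎

## IV. A Consensus Criterion

### A. Consensus on Ring Digraphs

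**Theorem 3.** *For agents (1) on strongly connected ring digraphs $\mathcal G_m$ of width $w$, the following are equivalent.*

- (i) *Some periodic protocol reaches consensus on $\mathcal G_m$ for infinitely many $m$.*
- (ii) *The polynomial $\mathbf a$ has no roots with positive real part, and each of its imaginary roots has multiplicity at most $w$.*
- (iii) *For some $p$, a $p$-periodic output protocol reaches consensus on $\mathcal G_m$ for every multiple $m$ of $p$.*

*In (iii), the protocol can be chosen so that, with constants independent of $m$,*
$$|x_\alpha(t)-x_\beta(t)|+|u_\alpha(t)|\le C(1+t)^{w-1}e^{-ct/m^2}\|\xi(0)\|_2 \tag{12}$$
*for all nodes $\alpha,\beta$ and all $t\ge0$.*

*Proof.* Clearly (iii) implies (i).

Suppose that (ii) fails. Then every periodic protocol satisfies (A) or (B) of Theorem 1. In case (A), $\hat Q(j\omega,z)$ has a nonzero null vector of Laurent polynomials. Its coefficients give a nonzero finitely supported solution $e^{j\omega t}y$ on $\mathcal G_\infty$, which prevents consensus on every long ring. In case (B), every long ring has a root of unity $z\ne1$ close to $z_0$, and hence a growing mode that is not constant along the ring. Thus (i) implies (ii).

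Now assume (ii). If $\mathbf a$ is Hurwitz, take $u=0$. Otherwise, let $\pm j\omega_l$, $l=1,\dots,r$, be its imaginary roots, with $\omega_l\ge0$ and multiplicities $n_l$. Let $P_l$ be given by Theorem 2 for $n=n_l$, and let $p$ be a common period. We will replace $\lambda$ in $P_l$ by a stable filter whose values on the right half-plane stay close to $[0,1]$.

*Step 1: filters.* Put $\pi_l=s$ if $\omega_l=0$, and $\pi_l=s^2+\omega_l^2$ otherwise. Define
$$H_l(s)=\frac{\mathbf b(s)\,\rho_l(s)\prod_{l'\ne l}\pi_{l'}(s)^{4w}}{\pi_l(s)\,(s+1)^N}.$$
Here $N$ is so large that $H_l/\mathbf b$ has relative degree at least $d$. The real polynomial $\rho_l$, of degree less than $\deg\pi_l$, is chosen to make the residues at $\pm j\omega_l$ equal to $1$. Detectability makes this possible. The principal parts at these poles have nonnegative real part on the closed right half-plane, and the remainder is bounded there. Hence $\operatorname{Re}H_l\ge-C$ on that half-plane.

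For a large integer $N_0$ and a small $\varepsilon>0$, put
$$T_l=\frac1{N_0}\sum_{i=1}^{N_0}\frac{\varepsilon^iH_l}{1+\varepsilon^iH_l}.$$
For $\operatorname{Re}s\ge0$ we have $\operatorname{Re}(1+\varepsilon^iH_l)\ge2/3$. So every term, and therefore $T_l$, takes values in $\mathcal D$, and
$$|T_l|\le\tfrac32\varepsilon|H_l|,\qquad|1-T_l|\ge\operatorname{Re}(1-T_l)\ge\tfrac23(1+|H_l|)^{-2}. \tag{13}$$
Moreover, $T_l/\mathbf b$ is stable with relative degree at least $d$, and $1-T_l$ has simple zeros at $\pm j\omega_l$.

For a given $s$, at most one index $i$ satisfies $\varepsilon^{1/2}<\varepsilon^i|H_l(s)|<\varepsilon^{-1/2}$. Each of the other terms is within $2\varepsilon^{1/2}$ of $0$ or $1$. Hence $T_l(s)$ is within $1/N_0+2\varepsilon^{1/2}$ of $[0,1]$. Fix $N_0$ so that property 3 of Theorem 2 applies to $\lambda=T_l(s)$ for all small $\varepsilon$.

*Step 2: the closed-loop matrix.* Put
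$$W(s)=I+\sum_l\big(P_l(T_l(s))-I\big).$$
Consider the part of the closed right half-plane in which a nearest imaginary root of $\mathbf a$ is $\pm j\omega_l$. For $l'\ne l$, the function $H_{l'}$ is bounded there and vanishes to order at least $4w$ at $\pm j\omega_l$. Thus $|H_{l'}|\le C(1+|H_l|)^{-4w}$. For $|z|=1$, (13) and property 3 give
$$|\Delta_{W(s)}-\Delta_{P_l(T_l(s))}|\le C\varepsilon(1+|H_l|)^{-4w},\qquad|\Delta_{P_l(T_l(s))}|\ge c(1+|H_l|)^{-4w},$$
with constants independent of $\varepsilon$. Fix $\varepsilon$ small. Then $\Delta_{W(s)}(z)\ne0$ for $\operatorname{Re}s\ge0$ and $|z|=1$, except possibly at $s=\pm j\omega_l$.

Near such a point write $s=\pm j\omega_l+\sigma$ and $\lambda=T_l(s)$, so that $|1-\lambda|\asymp|\sigma|$. Since $4w\ge2w+1$, expansion (11) also holds for $\Delta_{W(s)}$. At $\sigma=0$, its only root on the unit circle is $z=1$. At $z=1$, it has a zero of order exactly $n_l$ in $\sigma$.

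*Step 3: the protocol.* Write $\mathbf a=\mathbf a_0\mathbf a_-$ with monic factors, where $\mathbf a_-$ is Hurwitz and $\mathbf a_0$ has only imaginary roots. The entries of $(W-I)/\mathbf b$ are stable and have relative degree at least $d$. Let $\chi_0$ be a monic Hurwitz common denominator of these entries, and put $\chi=\chi_0\mathbf a_-$.

The row sums of $W$ tend to $1$ at infinity. By property 1, they vanish to order at least $n_l$ at $\pm j\omega_l$. Hence
$$\mathbf c_\alpha=\chi\,(W\mathbf1)_\alpha/\mathbf a,\qquad\mathbf k_{\alpha\beta}=-\chi W_{\alpha\beta}$$
are polynomials. Here $\mathbf c_\alpha$ is monic of degree $\deg\chi-d$, and $\mathbf k_{\alpha\beta}/\mathbf b$ is a polynomial of at most that degree. They define an output protocol with $Q=\chi W$.

The discrete Fourier transform splits $\mathcal B_m$ unitarily into blocks $\mathcal B(z)$, $z^{m/p}=1$, with characteristic polynomials $F(\cdot,z)$. By Step 2, $F(\cdot,z)$ is Hurwitz for $z\ne1$, and $F(\cdot,1)$ is $\mathbf a_0$ times a Hurwitz polynomial. The synchronous motions $x_\alpha=x_0$ with $\mathbf a_0(s)x_0=0$ form a solution space of dimension $\deg\mathbf a_0$. They therefore exhaust the nondecaying modes, which proves (iii).

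*Step 4: the estimate.* Let $s=\pm j\omega_l+\sigma$ be a root of $F(\cdot,z)$, where $|z|=1$ and $\sigma$ is small. By (11), some factor $z-\lambda^{d_k}$ is $O(|\sigma|^{2+1/w})$. Thus $|z-1|\le C|\sigma|$ and $|\lambda|=1+o(|\sigma|^2)$.

On the other hand, (10) applied at the point $s-\operatorname{Re}\sigma$ of the imaginary axis gives
$$|\lambda|\le1-c(\operatorname{Im}\sigma)^2+C|\operatorname{Re}\sigma|.$$
It follows that $|\sigma|^2\le C|\operatorname{Re}\sigma|$, and so $\operatorname{Re}s\le-c|z-1|^2$.

For $z$ near $1$, uniformly bounded spectral projections split $\mathcal B(z)$ into a uniformly stable part and blocks of orders $n_l\le w$. A matrix $X$ of order $n$ with spectral abscissa $\mu$ satisfies the Gelfand–Shilov bound $\|e^{tX}\|\le e^{\mu t}\sum_{k<n}(2t\|X\|)^k/k!$. Using compactness away from $z=1$, we obtain
$$\|e^{t\mathcal B(z)}\|\le C(1+t)^{w-1}e^{-c|z-1|^2t}.$$
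The roots of unity $z\neq1$ that occur satisfy $|z-1|\ge c/m$. In the block $z=1$, the left-hand side of (12) vanishes on the nondecaying modes. This proves (12). ∎

**Remark 1.** If $\mathbf a$ has an imaginary root, the order $m^{-2}$ of the rate in (12) is optimal. Indeed, (5) with $\vartheta=2\pi p/m$ shows that every protocol satisfying (i) has a nonsynchronous mode with decay rate $O(m^{-2})$.

**Remark 2.** The constructed gains may have either sign, and a controller taken in isolation need not be stable. The proof does not estimate the period or the controller order.

### B. Leaders and Boundaries

By (12), initial errors are amplified at most polynomially in $m$. When (ii) fails, asymptotic stability can sometimes be restored by opening the ring and appointing a leader. The next result shows that the transients are then exponentially large.

We say that a finite linear network $\dot\xi=\mathcal B\xi$ contains an *$\ell$-stretch* of a protocol if it includes the macro-vertices $-\ell,\dots,\ell$, and their rows and columns in $\mathcal B$ are those of the closed loop on $\mathcal G_\infty$. The rest of the network is arbitrary.

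**Theorem 4.** *Suppose that condition (ii) of Theorem 3 fails. For every periodic protocol and every $\Lambda>0$ there are $c,\ell_0>0$ with the following property. A network with $\|\mathcal B\|_\infty\le\Lambda$ that contains an $\ell$-stretch, $\ell\ge\ell_0$, either does not reach consensus or has a solution with $\|\xi(0)\|_\infty\le1$ such that*
$$\sup_{t\ge0}|x_\alpha(t)-x_\beta(t)|\ge e^{c\ell}$$
*for some arc $\alpha\to\beta$.*

*Proof.* Apply Theorem 1. In case (A), the finitely supported undamped solution fits inside a long stretch and prevents consensus.

In case (B), the state matrix on $\mathcal G_\infty$ has an eigenvector $\xi^*$ with eigenvalue $s_0$, multiplier $z_0$, and $\|\xi^*\|_\infty=1$. Since $z_0\ne1$ and $\mathcal G_\infty$ is weakly connected, its positions differ at the ends of some arc $\alpha\to\beta$, which we fix.

We use a finite-propagation estimate of the type introduced in [15]. Let $\xi(0)$ equal $\xi^*$ on the stretch and zero elsewhere. The arcs have bounded length, so $\mathcal B^k\xi(0)$ coincides with $s_0^k\xi^*$ at $\alpha$ and $\beta$ for all $k<K$, where $K\ge c\ell$. We may assume $\Lambda\ge|s_0|$. At time $t=K/(2e\Lambda)$, the solution at these two nodes differs from $e^{s_0t}\xi^*$ by at most
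$$2\sum_{k\ge K}\frac{(\Lambda t)^k}{k!}\le4\cdot2^{-K}.$$
Hence $|x_\alpha(t)-x_\beta(t)|$ is exponentially large in $\ell$. The real or the imaginary part of this solution is the required one. ∎

### C. Examples

**Corollary 1.** *On the ring digraphs $\mathcal G_{m,n}$ of [1], a periodic protocol giving consensus for arbitrarily large $m$ exists if and only if $\mathbf a$ has no roots with positive real part and its imaginary roots are simple.*

*Proof.* The cell has a single arc with nonzero shift, and this shift is $-1$. Hence $w=1$. ∎

Corollary 3 of [1] concerns one protocol for double integrators and several specific curves. Corollary 1 shows that the failure occurs for every linear macro-vertex and every periodic protocol (2).

**Example 1 (sensing range).** If each agent observes its $R$ predecessors, then $w=R$. So the $n$ hops used in [8] for $n$ integrators cannot be reduced on a directed ring by any periodic protocol. If each agent observes $R$ neighbors on both sides, then $w=2R$, and the least sufficient range is $\lceil n/2\rceil$.

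**Example 2 (the need for hierarchy).** Let each agent observe only its first and $R$th predecessors. Again $w=R$, so $R$ integrators can be synchronized. If all controllers are identical, however, $F(0,z)$ has at most three terms. Unless it vanishes identically, its root $z=1$ has multiplicity at most two. By the proof of Theorem 1, identical controllers cannot handle more than two integrators.

**Example 3 (two-layer pursuit).** In the spirit of [2], let groups of $n\ge2$ agents be arranged in a ring. Each agent observes the next member of its own group and its counterpart in the next group. Then $w_+=n$ and $w_-=0$. The group size is exactly the largest number of integrators that can be synchronized.

**Example 4 (a planar network).** The undirected circular ladder is planar, has degree three, and has $w_+=w_-=2$. On long ladders, the standard protocol fails for three integrators by [5]. By Theorem 3, a periodic nearest-neighbor output protocol succeeds for up to four integrators, and no periodic protocol succeeds for five.

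## V. Conclusions

For identical SISO agents on strongly connected ring digraphs, under periodic linear time-invariant relative feedback, we have:

- shown that size-independent consensus is achievable exactly when the agent has no poles with positive real part and no imaginary pole of multiplicity greater than the width;
- obtained, in that case, output protocols with polynomial transients and a rate of order $m^{-2}$, which is optimal when an imaginary pole is present;
- proved that otherwise no linear boundary with bounded gains gives consensus without exponential amplification.

The least period and controller order remain to be determined, as do the corresponding criteria for multi-input agents and for networks that are periodic in several directions.
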